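# Extra Components Do Not Make Maximum Likelihood Easy for Mixtures of Spherical Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely a polynomial-time algorithm can match the best mixture of $k$ spherical Gaussians on $n$ points when it may use more than $k$ components. With $O(\log n)$ components, it can come within $(k-1)/2+\epsilon$ nats per point, in any dimension. Unless 3SAT can be solved in randomized time $2^{O(s^{0.99})}$, where $s$ is the number of clauses, the constant $(k-1)/2$ cannot be improved even with $n^{1-o(1)}$ components.

**Keywords:** Mixtures of Gaussians, maximum likelihood, overparameterization, hardness of approximation

## 1. Introduction

Write $\mathcal N(x;\mu,\sigma^2)=(2\pi\sigma^2)^{-d/2}\exp(-\|x-\mu\|^2/2\sigma^2)$ for the density of a spherical Gaussian in $\mathbb R^d$. A mixture of $K$ such densities is scored on data $x_1,\dots,x_n$ by its *log-likelihood per point*,

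$$\ell=\frac1n\sum_{i=1}^n\ln\Big(\sum_{j=1}^K\pi_j\,\mathcal N(x_i;\mu_j,\sigma_j^2)\Big).\tag{1}$$

Let $\ell_k$ be the best score of a mixture of $k$ components with a common variance. Tosh and Dasgupta (2018) proved that finding such a mixture is NP-hard, already for $k=2$.

The usual response to this difficulty is to fit more components than are needed. This provably helps EM when the data come from a well-separated mixture (Dasgupta and Schulman, 2007; Zhou et al., 2025). On arbitrary data, extra centers give $(1+\epsilon)$-approximations for $k$-means (Makarychev et al., 2016; Hsu and Telgarsky, 2016). However, a factor $1+\epsilon$ in the $k$-means cost amounts to about $\epsilon d/2$ in (1). On the negative side, Bhattacharya et al. (2020) prove hardness for $k$-means, with $k$ large, when the number of centers is increased by a small constant factor.

Here we fix $k$ and find exactly what extra components are worth for the likelihood, over almost the whole range of budgets.

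### 1.1 A sharp threshold

> OVERPARAMETERIZED MIXTURE FITTING, with target $k$ and budget $K$
> *Input*: Points $x_1,\dots,x_n\in\mathbb Q^d$, more than $k$ of them distinct.
> *Output*: A mixture of at most $K$ spherical Gaussians with a common variance, making the *regret* $\ell_k-\ell$ as small as possible.

Our lower bounds use the following assumption.

> **Hypothesis H.** No bounded-error randomized algorithm decides 3SAT on $s$ clauses in time $2^{O(s^{0.99})}$.

This follows from the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi (2026). It is unaffected by the refutation of the Exponential Time Hypothesis reported there. It is stronger than $\mathrm P\ne\mathrm{NP}$, and we do not claim NP-hardness.

Define $K^*(n)=n\exp(-(\ln n)^{0.9})$, which is $n^{1-o(1)}$.

**Theorem 1** *Assume H, and fix $k\ge2$ and $\epsilon>0$. No randomized polynomial-time algorithm attains regret $(k-1)/2-\epsilon$ with $K^*(n)$ components. This remains true if its components may have differing variances, subject to $\sigma_j\ge\sigma_o$ for a fixed $\sigma_o\in(0,1/2]$.*

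The theorem follows from an unconditional reduction.

**Lemma 2** *Fix $k,\epsilon,\sigma_o$ as above. A randomized reduction, running in time $2^{O(s^{0.99})}$, maps a 3SAT formula with $s$ clauses to a data set such that, with probability $1-o(1)$:*

*(a) If the formula is satisfiable, then $\ell_k\ge\ell_1+(k-1)/2-\epsilon$.*

*(b) Otherwise, $\ell\le\ell_1+\epsilon$ for every mixture of at most $K^*(n)$ components that has either a common variance or all $\sigma_j\ge\sigma_o$.*

The instances of Tosh and Dasgupta are padded with zeros. Ours have covariance within $o(1)$ of the identity, and on such data a single Gaussian already has regret at most $(k-1)/2+o(1)$. So for whitened data in high dimension, an efficient algorithm with $n^{1-o(1)}$ components has no better worst-case guarantee than one that does not cluster at all.

The constant in Theorem 1 can be attained on every data set, with very few components.

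**Theorem 3** *For fixed $k$ and $\epsilon>0$, a deterministic polynomial-time algorithm attains regret $(k-1)/2+\epsilon$ with $C(k,\epsilon)\ln n$ components.*

### 1.2 Very small and very large budgets

The answer changes at both ends of this range.

**Theorem 4** *Assume H, and fix $K\ge k\geq 2$ and $\epsilon>0$. No randomized polynomial-time algorithm attains regret $d^{1-\epsilon}$ with $K$ components.*

**Theorem 5** *For fixed $k$ and $\epsilon>0$, a deterministic polynomial-time algorithm attains regret $\epsilon$ with $k+\lceil n/\ln n\rceil$ components.*

Under H, the picture is as follows.

| Budget $K$ | Best worst-case regret in polynomial time |
|---|---|
| any constant | more than $d^{1-\epsilon}$ |
| $\omega(\log n)$ up to $K^*(n)$ | infimum exactly $(k-1)/2$ |
| $k+\lceil n/\ln n\rceil$ or more | at most any fixed $\epsilon>0$ |

The last algorithm works by memorizing data points. We leave open the exact locations of the two transitions, and matching algorithms for differing variances.

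The lower bounds draw on work about optimization over product states (Aaronson et al., 2009; Harrow and Montanaro, 2013). Barak et al. (2012) related that problem to the fourth moments of a point set. Hopkins and Li (2019) showed, under the small-set expansion hypothesis, that it is hard to certify that no small subset of a data set has a large mean. Lemma 2 needs finer control: the exact Gaussian tradeoff between the size of a cluster and its mean, down to clusters of $n^{o(1)}$ points.

Section 2 proves the lower bounds and Section 3 gives the algorithms.

## 2. Lower bounds

### 2.1 Soft partitions

Let $X$ be a uniformly random data point, with repeated points treated as distinct outcomes. A *soft partition* is a finite-valued random variable $J$ jointly distributed with $X$. Discard labels of probability zero, and put

$$w_j=\Pr(J=j),\qquad\bar\mu_j=\mathbb E[X\mid J=j],\qquad D(J)=\mathbb E\|X-\bar\mu_J\|^2 .$$

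We write $I$ for mutual information and $\mathrm{Ent}$ for entropy. The following variational description of the likelihood is standard (Neal and Hinton, 1998).

**Lemma 6** *(a) For any mixture, if $J$ is drawn from the posterior over components given $X$, then*
$$\ell\le-I(X;J)+\mathbb E\ln\mathcal N(X;\mu_J,\sigma_J^2).$$

*(b) For any finite-valued $Z\in\mathbb R^d$ jointly distributed with $X$, the mixture $\sum_z\Pr(Z=z)\,\mathcal N(\cdot\,;z,\sigma^2)$ has*
$$\ell\ge-I(X;Z)+\mathbb E\ln\mathcal N(X;Z,\sigma^2).$$

**Proof** In (a), the density at $X$ equals $\pi_J\mathcal N(X;\mu_J,\sigma_J^2)/\Pr(J\mid X)$. Take logarithms and expectations, and use $\mathbb E\ln\pi_J\le\mathbb E\ln w_J$. In (b), the density at $X$ is at least the conditional expectation of $\Pr(Z)\mathcal N(X;Z,\sigma^2)/\Pr(Z\mid X)$ given $X$. Apply Jensen's inequality. ■

Optimizing the means and the variance gives

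$$\ell_k=\max_J\Big(-I(X;J)-\frac d2\ln\frac{2\pi e\,D(J)}d\Big),\tag{2}$$

where $J$ ranges over soft partitions with at most $k$ labels. Here $D(J)$ is at least the optimal $k$-means cost per point, which is positive, so the maximum exists by compactness.

### 2.2 From formulas to rank-one matrices

We use the PCP theorem in the following form (see also Manurangsi, 2026, Theorem 6).

**Theorem 7 (Dinur, 2007)** *There are constants $c_0,c_1>0$ and a polynomial-time map from 3SAT formulas with $s$ clauses to 3SAT formulas with $s\,\mathrm{polylog}\,s$ clauses, in which each variable occurs in at most $c_1$ clauses. Satisfiable formulas stay satisfiable. Unsatisfiable ones become formulas in which every assignment violates at least a $c_0$ fraction of the clauses.*

Let $\varphi$ be the resulting formula and $N$ the number of variables occurring in it. Asymptotic statements in this section are for $N\to\infty$. Put $\gamma=c_0/(4c_1)$. There are at least $N/3$ clauses, so an unsatisfiable $\varphi$ has this property:

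$(\ast)$ For every set $R$ of at least $(1-\gamma)N$ variables, the clauses lying inside $R$ are unsatisfiable.

Set $\beta=\exp(-N^{1/8})$, and give matrices the Frobenius inner product.

**Lemma 8** *In time $\exp(O(N^{6/7}\ln N))$ one can construct an integer $m$ and a self-adjoint operator $0\preceq B\preceq \mathrm{Id}$ on $\mathbb R^{m\times m}$ such that:*

*(a) If $\varphi$ is satisfiable, some unit vector $u$ has $\langle uu^T,B\,uu^T\rangle\ge1-\beta$.*

*(b) Otherwise, every unit vector $a$ has $\langle aa^T,B\,aa^T\rangle\le\beta$.*

Statements of this kind go back to Harrow and Montanaro (2013). We give a direct proof of the real version that we need. It uses their idea that separable operators behave multiplicatively, and it indexes coordinates by partial assignments, as Manurangsi does.

**Proof** *Construction.* Let $p=N^{-1/7}$, and let $\mathcal H=\mathbb C^3$ have orthonormal basis $e_0,e_1,e_*$. For $b\in\{0,1\}$, put $\psi_b=\sqrt{1-p}\,e_*+\sqrt p\,e_b$. Let $\Pi$ be the orthogonal projection of $\mathcal H\otimes\mathcal H$ onto the span of $\psi_0\otimes\psi_0$ and $\psi_1\otimes\psi_1$.

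For a set $R$ of variables, the standard basis of $\mathcal H^{\otimes R}$ is indexed by partial assignments to $R$, with $*$ meaning "unassigned". We regard $\Pi^{\otimes R}$ as acting on $\mathcal H^{\otimes R}\otimes\mathcal H^{\otimes R}$. A partial assignment *falsifies* a clause if it sets all its literals to false.

Let $\mathcal P$ be the set of partial assignments to all $N$ variables that assign at most $2pN$ of them and falsify no clause. Put $m=|\mathcal P|\le(2N+1)^{2pN}$. Let $B$ be the principal submatrix of the real matrix $\Pi^{\otimes N}$ indexed by $\mathcal P\times\mathcal P$, and identify $a\otimes a$ with $aa^T$.

*Part (a).* For a satisfying assignment $b$, let $\psi=\bigotimes_i\psi_{b_i}$, and let $u$ be its normalized restriction to $\mathcal P$. A Chernoff bound gives $\langle u,\psi\rangle^2\ge1-e^{-pN/3}$. Since $\psi\otimes\psi$ is in the range of $\Pi^{\otimes N}$, we get $\langle uu^T,B\,uu^T\rangle\ge\langle u,\psi\rangle^4\ge1-\beta$.

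*A separable upper bound for $\Pi$.* The projection onto the symmetric subspace of $\mathcal H\otimes\mathcal H$ is $P=6\int(zz^*)^{\otimes2}\,dz$, with $z$ uniform on the unit sphere. A Hermitian form on that subspace which vanishes at every $z\otimes z$ is zero. Hence $h\mapsto\int h(z)(zz^*)^{\otimes2}dz$ maps real continuous functions onto the Hermitian operators on the subspace, and it has a bounded linear right inverse. So, for an absolute constant $\kappa\in(0,1]$,

$$M:=P-\kappa(P-\Pi)=\int(zz^*)^{\otimes2}\,d\nu(z)$$

with $\nu$ a nonnegative measure. We have $\Pi\preceq M$. For any positive semidefinite $\rho$ of trace one,

$$\operatorname{tr}M(\rho\otimes\rho)\le1-\kappa\,\delta(\rho),\qquad\text{where }\ \delta(\rho)=\operatorname{tr}(\mathrm{Id}-\Pi)(\rho\otimes\rho)\ge0.\tag{3}$$

*Finding a bad variable.* Now assume $(\ast)$. Let $\mathcal S_R\subseteq\mathcal H^{\otimes R}$ be spanned by the partial assignments that falsify no clause inside $R$. For a unit vector $a\in\mathcal S_R$, let $\rho_i$ be the partial trace of $aa^*$ onto factor $i$. We claim that if $|R|\ge(1-\gamma)N$, then

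$$\delta:=\max_{i\in R}\delta(\rho_i)\ge p^6/144 .$$

Let $f_b$ be a unit vector in $\operatorname{span}(\psi_0,\psi_1)$ orthogonal to $\psi_b$, and let $f$ be a unit vector orthogonal to this span. Both $f_0\otimes f_1$ and $f\otimes f$ lie in the kernel of $\Pi$. Thus

$$(f_0^*\rho_if_0)(f_1^*\rho_if_1)\le\delta,\qquad(f^*\rho_if)^2\le\delta .$$

Since $\psi_b,f_b,f$ form an orthonormal basis, each $i$ has a bit $b_i$ with $\psi_{b_i}^*\rho_i\psi_{b_i}\ge1-2\sqrt\delta$. By $(\ast)$, these bits falsify some clause inside $R$.

On the factors $i$ belonging to that clause, let $E$ project onto $\bigotimes_i\psi_{b_i}$ and let $E'$ project onto $\bigotimes_ie_{b_i}$. Then $\|a-Ea\|^2\le6\sqrt\delta$ and $E'a=0$. Therefore

$$p^3(1-6\sqrt\delta)\le p^3\|Ea\|^2\le\|E'Ea\|^2=\|E'(Ea-a)\|^2\le6\sqrt\delta .$$

This gives $p^3\le12\sqrt\delta$, proving the claim.

*Part (b).* Put $\Psi_R(a)=\langle a\otimes a,M^{\otimes R}\,a\otimes a\rangle$. Let $\omega_j$ be its supremum over $|R|=j$ and unit $a\in\mathcal S_R$, so that $\omega_0=1$. Contracting factor $i$ of $a$ with $z^*$ gives a vector $a_z\in\mathcal S_{R\setminus i}$ with $\|a_z\|^2=z^*\rho_iz$. Hence, for every $i\in R$,

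$$\Psi_R(a)=\int\Psi_{R\setminus i}(a_z)\,d\nu(z)\le\omega_{j-1}\int\|a_z\|^4\,d\nu(z)=\omega_{j-1}\operatorname{tr}M(\rho_i\otimes\rho_i).$$

By (3), $\omega_j\le\omega_{j-1}$ for all $j$. By the claim, $\omega_j\le(1-\kappa p^6/144)\,\omega_{j-1}$ for $j\ge(1-\gamma)N$. So $\omega_N\le\exp(-\Omega(N^{1/7}))\le\beta$. Part (b) follows because $\Pi^{\otimes N}\preceq M^{\otimes N}$. ■

### 2.3 From matrices to distributions

Fix a constant degree $t\ge2$, and let $g$ be a standard Gaussian vector in $\mathbb R^m$. Give the mean-zero polynomials in $g$ of degree at most $t$ the $L^2$ inner product, and define on them the quadratic form

$$Q(F)=\mathbb E\,\big\langle\nabla^2F(g),(\mathrm{Id}-B)\nabla^2F(g)\big\rangle .$$

Let $V$ be the span of the eigenvectors of $Q$ with eigenvalue at most $\sqrt\beta$. It contains all linear functions. For an orthonormal basis $F_1,\dots,F_{d_1}$ of $V$, set

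$$Y=(F_1(g),\dots,F_{d_1}(g)).$$

Then $Y$ has mean zero and identity covariance, and $\ln d_1=O(N^{6/7}\ln N)$.

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $W$ of degree $t'$ has $\|W\|_q\le q^{t'/2}\|W\|_2$ for $q\ge2$. By Minkowski's inequality, this also holds for the Euclidean norm of a vector of polynomials. We combine it with

$$\mathbb E(|W|-a)_+\le a\,(\|W\|_q/a)^q\qquad(a>0).\tag{4}$$

Put $L=N^t$. Taking $q=N$ in (4) and in Markov's inequality, every unit $F\in V$ satisfies

$$\Pr(|F|>L)\le e^{-N},\qquad\mathbb E(F-L)_+\le e^{-N}.\tag{5}$$

**Lemma 9** *(a) Let $f$ have mean zero and variance one under the standard normal law, and let $\zeta>0$. If $t\ge t_0(f,\zeta)$ and $\varphi$ is satisfiable, then $f(u\cdot g)$ is within $L^2$ distance $\zeta$ of $V$ for large $N$.*

*(b) If $\varphi$ is unsatisfiable, then uniformly over unit $F\in V$ and $0\le\lambda\le N$,*
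$$\mathbb EF^4\le3+o(1),\qquad\mathbb E\,e^{\lambda\min(F,L)}\le(1+o(1))\,e^{\lambda^2/2}.$$

**Proof** (a) Truncate the Hermite expansion of $f$ to a polynomial $h$ of degree $t_0$ within distance $\zeta/2$. The Hessian of $h(u\cdot g)$ is $h''(u\cdot g)\,uu^T$, so $Q(h(u\cdot g))=O(\beta)$. Its squared distance from $V$ is therefore $O(\beta/\sqrt\beta)=o(1)$.

(b) We follow the Stein-kernel method of Chatterjee (2009) and Nourdin and Peccati (2009). Write $F=\sum_{j=1}^tF^{(j)}$ by Hermite degree, and put

$$\tilde F=\sum_{j=1}^tF^{(j)}/j,\qquad T=\nabla F\cdot\nabla\tilde F .$$

Since $F=g\cdot\nabla\tilde F-\operatorname{tr}\nabla^2\tilde F$, Gaussian integration by parts gives

$$\mathbb E[F\,\chi(F)]=\mathbb E[T\,\chi'(F)]\tag{6}$$

for Lipschitz or polynomial $\chi$. In particular, $\mathbb ET=1$.

We show that $T$ is nearly constant. For a symmetric matrix $A$ and a unit vector $a$, split $\langle A,aa^T\rangle$ using $\mathrm{Id}=B+(\mathrm{Id}-B)$, and apply Cauchy–Schwarz to each part. Lemma 8(b) gives

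$$\|A\|_{\rm op}\le\sqrt\beta\,\|A\|_{\rm Frob}+\langle A,(\mathrm{Id}-B)A\rangle^{1/2}.\tag{7}$$

The Hessians of different $F^{(j)}$ have entries of different Hermite degrees, so $Q(\tilde F)\le Q(F)\le\sqrt\beta$. For $G\in\{F,\tilde F\}$ we also have $\mathbb E\|\nabla G\|^2\le t$ and $\mathbb E\|\nabla^2G\|_{\rm Frob}^2\le t^2$. By (7) and hypercontractivity, the $L^4$ norm of $\|\nabla G\|$ is $O(1)$ and that of $\|\nabla^2G\|_{\rm op}$ is $O(\beta^{1/4})$. As $\nabla T=(\nabla^2F)\nabla\tilde F+(\nabla^2\tilde F)\nabla F$, the Gaussian Poincaré inequality yields

$$\|T-1\|_2\le(\mathbb E\|\nabla T\|^2)^{1/2}=O(\beta^{1/4}).$$

Now (6) gives $\mathbb EF^4=3\,\mathbb E[TF^2]=3+o(1)$, which is the first assertion.

For the second, let $\eta=N^{-3}$ and $q=NL$. The polynomial $T$ has degree at most $2t$, and $\beta$ is smaller than any inverse power of $N$. So $\|T-1\|_q\le\eta/e$, and (4) gives $\mathbb E(T-1-\eta)_+\le\eta e^{-NL}$. Put $\Lambda(\lambda)=\mathbb Ee^{\lambda\min(F,L)}$. By (6), for $0\le\lambda\le N$,

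$$\Lambda'(\lambda)\le\mathbb E\big[Fe^{\lambda\min(F,L)}\big]=\lambda\,\mathbb E\big[T\,\mathbf 1_{F<L}\,e^{\lambda\min(F,L)}\big]\le\lambda(1+\eta)\Lambda(\lambda)+\lambda\eta .$$

Integrating, $\Lambda(\lambda)+\eta\le(1+\eta)e^{(1+\eta)\lambda^2/2}$. Finally, $\eta\lambda^2\le1/N$. ■

### 2.4 Proof of Lemma 2

*The data.* Split the real line into $k$ intervals of positive length so that the interval containing a standard normal variable has entropy at most $\epsilon/4$. Let $f_1,\dots,f_{k-1}$ be an orthonormal basis for the mean-zero functions that are constant on these intervals. Choose $t$ so that Lemma 9(a) applies to each of them with $\zeta^2=\epsilon/(2k)$.

Let $\xi$ be an independent vector of $(d_1L^2)^3$ uniform signs, and let $X^\circ=(Y,\xi)\in\mathbb R^d$. The signs make all points nearly equal in length, which will stop differing variances from helping. The data are $n=\lceil\exp(N^{0.98})\rceil$ independent copies of $X^\circ$. Producing them takes time $\exp(O(N^{0.98}))\le2^{O(s^{0.99})}$.

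Write $K=K^*(n)$. We have $\ln d=O(N^{6/7}\ln N)$ and $\ln(n/K)\ge N^{0.882}$. Thus **$n/K$ exceeds every fixed power of $d$**. Also $N^2\le d^{1/3}$.

With probability $1-o(1)$, the sample has three properties.

- **(S1)** Every point has $\big|\|x_i\|^2-d\big|\le d^{1/3}$. This follows from (5) and a union bound.
- **(S2)** The first and second moments of $X$ are entrywise within $d^{-3}$ of those of $X^\circ$, by Chebyshev's inequality.
- **(S3)** Every halfspace $A$ has $(1-1/N)\Pr(X\in A)\le\Pr(X^\circ\in A)+O(N^2d/n)$.

For (S3), we use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). With probability $1-1/n$, the empirical and true masses $\hat P,P$ of every halfspace satisfy $\hat P-P\le2(\alpha\hat P)^{1/2}$, where $\alpha=O(d\ln n/n)$. The right side is at most $\hat P/N+N\alpha$.

Put $\ell_0=-\frac d2\ln(2\pi e)$. By (S2), $\mathbb E\|X\|^2=d+o(1)$ and $\ell_1=\ell_0+o(1)$.

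*Part (a).* Label each point by the interval $J$ that contains $u\cdot g$. In the population,

$$\mathbb E\,\big\|\mathbb E[Y\mid J]\big\|^2=\sum_{l=1}^{k-1}\big\|\mathbb E[f_l(u\cdot g)\,Y]\big\|^2\ge k-1-\epsilon/2,$$

because the $l$th term is the squared norm of the projection of $f_l(u\cdot g)$ onto $V$. By Chebyshev's inequality, the empirical masses and means of the $k$ clusters are within $o(1)$ of their population values, with probability $1-o(1)$. So on the sample,

$$D(J)\le d-(k-1)+\epsilon/2+o(1),\qquad I(X;J)\le\epsilon/4+o(1).$$

Now (2) gives $\ell_k\ge\ell_0+(k-1)/2-\epsilon/2-o(1)$.

*Part (b).* Put $\Gamma=Kd^2\le n$. The key step is that, uniformly over functions $h$ of the data point with $0\le h\le\Gamma$ and $\mathbb Eh=1$,

$$\|\mathbb E[hX]\|\le N\qquad\text{and}\qquad\tfrac12\|\mathbb E[hX]\|^2\le\mathbb E[h\ln h]+o(1).\tag{8}$$

To prove this, define

$$\phi(y)=\max_{0\le h\le\Gamma}(hy-h\ln h+h)=\begin{cases}e^y&y\le\ln\Gamma,\\ \Gamma(1+y-\ln\Gamma)&y>\ln\Gamma.\end{cases}$$

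This function is increasing, and $\phi(y+z)\le e^y+\Gamma z$ for $z\ge0$. For $\|\mu\|\le N$, put $W_\mu(x)=\phi(\mu\cdot x-\|\mu\|^2/2)$.

We can write $\mu\cdot X^\circ=\lambda F+\mu'\cdot\xi$, with $F\in V$ of unit norm, $\lambda\ge0$ and $\lambda^2+\|\mu'\|^2=\|\mu\|^2$. Lemma 9(b), the tail bound (5) and the inequality $\mathbb Ee^{\mu'\cdot\xi}\le e^{\|\mu'\|^2/2}$ give

$$\mathbb EW_\mu(X^\circ)\le\mathbb E\,e^{\lambda\min(F,L)+\mu'\cdot\xi-\|\mu\|^2/2}+\Gamma Ne^{-N}\le1+o(1).$$

On the sample, $W_\mu(x_i)\le\Gamma(1+\|x_i\|^2/2)\le\Gamma d$. The superlevel sets of $W_\mu$ are halfspaces or trivial. Integrating (S3) over levels from $0$ to $\Gamma d$,

$$(1-1/N)\,\mathbb EW_\mu(X)\le1+o(1)+O(Kd^4N^2/n)=1+o(1).$$

By the definition of $\phi$, it follows that

$$\mu\cdot\mathbb E[hX]-\tfrac12\|\mu\|^2\le\mathbb E[h\ln h]-1+\mathbb EW_\mu(X)\le\mathbb E[h\ln h]+o(1).$$

If $\|\mathbb E[hX]\|>N$, taking $\mu$ of length $N$ in that direction gives $N^2/2\le\ln\Gamma+o(1)$, which is false. So we may take $\mu=\mathbb E[hX]$, and (8) follows.

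Now take any mixture of at most $K$ components, with posterior label $J$. Put $h_j=\Pr(J=j\mid X)/w_j$. Then $\bar\mu_j=\mathbb E[h_jX]$, and $I(X;J)=\sum_jw_j\mathbb E[h_j\ln h_j]$ is a sum of nonnegative terms.

Call $j$ *heavy* if $w_j\ge1/\Gamma$, so that (8) applies to $h_j$. The other labels have total mass at most $K/\Gamma=d^{-2}$. Put $b_j=\mathbb E[\|X\|^2\mid J=j]-d$. By (S1) and (S2), $|b_j|\le d^{1/3}$ and $\sum_{j\text{ heavy}}w_jb_j=o(1)$.

A heavy cluster has mean squared radius $d+b_j-\|\bar\mu_j\|^2=d+O(d^{1/3})$. Hence, whatever $\mu_j$ and $\sigma_j$ are,

$$\begin{aligned}\mathbb E[\ln\mathcal N(X;\mu_j,\sigma_j^2)\mid J=j]&\le\ell_0-\frac d2\ln\Big(1+\frac{b_j-\|\bar\mu_j\|^2}d\Big)\\&\le\ell_0-\frac{b_j}2+\frac{\|\bar\mu_j\|^2}2+O(d^{-1/3})\\&\le\ell_0-\frac{b_j}2+\mathbb E[h_j\ln h_j]+o(1).\end{aligned}$$

For any other cluster with $\sigma_j\ge\sigma_o$, the left side is at most $\ell_0+O(d)$. Averaging over $j$ and applying Lemma 6(a) gives $\ell\le\ell_0+o(1)$.

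Finally, suppose the variance is common but has no floor. The heavy clusters alone show that $D(J)\ge d/2$. By Lemma 6, replacing the parameters by weights $w_j$, means $\bar\mu_j$ and variance $D(J)/d\ge\sigma_o^2$ does not lower $\ell$. So the same bound holds. ■

*Precision.* It suffices to compute with $\mathrm{poly}(N)$ bits. Numerical diagonalization approximates the eigenvectors of a form within $\beta^2$ of $Q$, which affects only constants in Lemma 9. The remaining errors move each point by at most $e^{-N}$, and the $o(1)$ terms absorb them.

### 2.5 Proof of Theorem 1

Apply Lemma 2 with $\epsilon/3$ in place of $\epsilon$, and run the supposed algorithm on the result. If the formula is satisfiable, the output has $\ell\ge\ell_1+2\epsilon/3$. Otherwise it has $\ell\le\ell_1+\epsilon/3$. Evaluating $\ell$ and $\ell_1$ thus decides 3SAT in randomized time $2^{O(s^{0.99})}$, contrary to H. ■

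### 2.6 Proof of Theorem 4

Since $\ell_k\ge\ell_2$, we may take $k=2$. The plan is to spread the variance of the data over more scales than $K$ clusters can cover.

Let $S$ be a large constant, depending on $K$, and let $q=2^{-S}/10$. Take an interval $A$ of Gaussian measure $q$, and set $f=(\mathbf 1_A-q)/\sqrt{q(1-q)}$. Construct $Y$ so that Lemma 9(a) applies with $\zeta=1/10$.

Let $R$ equal $2^l$ with probability $2^{-l}/S$, for $l=1,\dots,S$, and let $R=0$ otherwise. Then $\mathbb ER=1$. The sum $X^\circ=Y_1+\dots+Y_R$ of independent copies of $Y$ therefore has mean zero and identity covariance. Draw $n=\lceil\exp(N^{0.98})\rceil$ copies of it. As before, with probability $1-o(1)$, each of the finitely many masses and moment tensors used below is within $o(1)$ of its population value in Frobenius norm.

*Satisfiable case.* There is a vector $\theta$ with $\|\theta\|\le1$ such that $\theta\cdot X^\circ$ is within $1/10$ in $L^2$ of $\Sigma=\sum_{i\le R}f(u\cdot g_i)$. Let $E$ be the event that $u\cdot g_i\in A$ for some $i\le R$. Then $\Pr(E)\le q$, and

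$$\mathbb E[\Sigma\,\mathbf 1_E]\ge\frac{q-2^Sq^2}{\sqrt{q(1-q)}}\ge0.9\sqrt q .$$

So $\|\mathbb E[X^\circ\mathbf 1_E]\|^2/\Pr(E)\ge0.64$. Splitting the sample by $E$ gives a 2-means cost of at most $d_1-1/2$ per point.

*Unsatisfiable case.* On the sample, level $R=2^l$ has mass at most $2^{1-l}/S$. By Lemma 9(b), it contributes at most $4\cdot2^l/S$ to $\mathbb E(\theta\cdot X)^4$, for every unit $\theta$. Let $G$ be any cluster, of mass $w$, and put $y_l=2^lwS$. Hölder's inequality, applied at each level, gives

$$\mathbb E[(\theta\cdot X)\mathbf 1_G]\le\sum_l\Big(\frac{4\cdot2^l}S\Big)^{1/4}\min\Big(w,\frac{2^{1-l}}S\Big)^{3/4}=\sqrt{\frac wS}\,\sum_l(4y_l)^{1/4}\min\Big(1,\frac2{y_l}\Big)^{3/4}.$$

The last sum is at most an absolute constant $c$, since its terms decay geometrically on both sides of $y_l=2$. So each cluster has $w\|\mathrm{mean}(G)\|^2\le c^2/S$. For $S\ge8c^2K$, the $K$-means cost is at least $d_1-1/4$ per point.

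Following Tosh and Dasgupta, pad the points with zeros, to dimension $d=(Nd_1)^{\lceil1/\epsilon\rceil}$. By (2), the resulting lower bound on $\ell_2$ in the first case exceeds the upper bound on $\ell_K$ in the second by

$$\frac d2\ln\frac{d_1-1/4}{d_1-1/2}-\ln2\ \ge\ \frac d{8d_1}-\ln2\ >\ d^{1-\epsilon}+1.$$

An algorithm with regret $d^{1-\epsilon}$ would therefore contradict H. ■

## 3. Algorithms

### 3.1 Choosing the means in advance

Center the data, and fix a soft partition $J$ that attains (2). For the analysis, choose units in which the optimal variance $D(J)/d$ is 1. By Lemma 6(b), any finite-valued $Z$ defines a unit-variance mixture with regret at most

$$\mathrm{exc}(Z)=I(X;Z)-I(X;J)+\tfrac12\big(\mathbb E\|X-Z\|^2-d\big).$$

In the original units, the optimal variance lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in the input size. By enumeration we can guess it from above within a factor $1+\epsilon/(4d)$, which loses at most $\epsilon/8$.

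Once the variance and a set $\mathcal C$ of means are fixed, $\ell$ is concave in the weights. Requiring all weights to be at least $\epsilon/(16|\mathcal C|)$ loses at most $\epsilon/8$, for $\epsilon\le1$, and bounds the gradient polynomially. So the weights can be optimized to within $\epsilon/8$ in polynomial time.

It therefore suffices to list polynomially many sets $\mathcal C$, one of which supports a $Z$ with small $\mathrm{exc}(Z)$. The best mixture found has regret at most $\mathrm{exc}(Z)+\epsilon/2$. The algorithm does not need to know $J$ or $Z$.

Both algorithms project onto principal components, as Drineas et al. (2004) do for $k$-means. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues, extended by zeros. For $r\ge2k$, let $U$ be the span of the top $\min(r,d)$ eigenvectors. Write $X=X'+X''$ with $X'\in U$ and $X''\perp U$, and put

$$\bar\mu_j'=\mathbb E[X'\mid J=j],\qquad\Delta=\mathbb E\|X'-\bar\mu_J'\|^2 .$$

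**Lemma 10** *(a) $\Delta\ge\lambda_k+\dots+\lambda_r$, and $d/(d+1)\le\Delta\le d$.*

*(b) Every $U$-valued $Z$ satisfies*
$$\mathbb E\|X-Z\|^2-d\le\mathbb E\|X'-Z\|^2-\Delta+\frac{k-1}{r-k+1}\,\Delta .$$

*(c) There are projected data points $a_1,\dots,a_k$, called anchors, with $\sum_jw_j\|a_j-\bar\mu_j'\|^2\le\Delta$.*

**Proof** The covariance of $\mathbb E[X'\mid J]$ has rank at most $k-1$ and is dominated by that of $X'$. Its trace is thus at most $\lambda_1+\dots+\lambda_{k-1}$. This gives the first inequality in (a), and hence $\lambda_{r+1}\le\Delta/(r-k+1)$. In the same way, $\mathbb E\|\mathbb E[X''\mid J]\|^2\le(k-1)\lambda_{r+1}$. The rest of (a), and (b), follow from

$$d=D(J)=\Delta+\mathbb E\|X''\|^2-\mathbb E\|\mathbb E[X''\mid J]\|^2$$

and $\mathbb E\|X''\|^2\le d\lambda_{r+1}$. For (c), take the projected data point nearest to each $\bar\mu'_j$. ■

By (a), $\Delta$ can also be guessed within a constant factor, and polynomially many bits of precision suffice for the eigenvectors.

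### 3.2 Proof of Theorem 3

Let $r$ be a large constant. Guess the anchors and a number $\rho\in[\sqrt\Delta,2\sqrt\Delta]$. We use exponential grids, as in Har-Peled and Mazumdar (2004). For each anchor and each integer $0\le i\le\lceil\log_2(3r\sqrt n)\rceil$, take a $(2^i\rho/r)$-net of the ball in $U$ of radius $2^i\rho$ about that anchor. Let $\mathcal C$ consist of these nets and the anchors. Then $|\mathcal C|=O_{k,r}(\log n)$.

Put $v=\Delta/r$. Projection costs about $(k-1)v/2$. If $v>1$, we recover part of this by refining $J$ with the Gaussian test channel of rate-distortion theory (Cover and Thomas, 2006).

*Refinement.* If $v>1$, then $r<\Delta\le d$, so $U$ has dimension $r$. Let $O$ be $X'-\bar\mu_J'$ plus independent Gaussian noise in $U$, of variance $\tau=v/(v-1)$ per coordinate. Since Gaussians maximize entropy for a given second moment,

$$I(X;O\mid J)\le\frac r2\ln\frac{v+\tau}\tau=\frac r2\ln v .$$

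The estimate $\bar\mu_J'+\frac v{v+\tau}O$ of $X'$ has mean squared error $rv\tau/(v+\tau)=r$. So $Z_0=\mathbb E[X'\mid J,O]$ has error at most $r$. If $v\le1$, let $O$ be constant, so that $Z_0=\bar\mu_J'$. In both cases,

$$I(X;J,O)-I(X;J)+\tfrac12\big(\mathbb E\|X'-Z_0\|^2-\Delta\big)\le-\frac r2(v-1-\ln v)\,\mathbf 1_{v>1}.\tag{9}$$

*Rounding.* Let $\delta$ be the distance from $Z_0$ to the nearest anchor. By Jensen's inequality and Lemma 10(c),

$$\mathbb E\delta^2\le\mathbb E\|X'-a_J\|^2\le2\Delta .$$

The second inequality also shows that every projected data point is within $\sqrt{2n\Delta}$ of an anchor. Define $Z\in\mathcal C$ as follows.

- If $\delta\le3r\sqrt{n\Delta}$, let $Z$ be the point of $\mathcal C$ nearest to $Z_0$. Then $\|Z-Z_0\|\le\max(\rho,2\delta)/r$.
- Otherwise, let $Z$ be the anchor nearest to $X'$. Then $\|X'-Z\|\le\sqrt{2n\Delta}\le\|X'-Z_0\|$. This case has probability at most $1/r^2$.

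Which case occurs is determined by $(J,O)$. In the first case $Z$ is determined by $(J,O)$ too, so $Z-Z_0$ is conditionally orthogonal to $X'-Z_0$. Hence

$$\mathbb E\|X'-Z\|^2\le\mathbb E\|X'-Z_0\|^2+\frac{12\Delta}{r^2},\qquad I(X;Z)\le I(X;J,O)+\frac{\ln k}{r^2}.$$

Combining these bounds with (9) and Lemma 10(b),

$$\mathrm{exc}(Z)\le\frac{\ln k}{r^2}+\frac12\Big[Av-r(v-1-\ln v)\mathbf 1_{v>1}\Big],\qquad A=\frac{(k-1)r}{r-k+1}+\frac{12}r .$$

For $r>A$, the bracket is largest at $v=r/(r-A)$, where it equals $r\ln\frac r{r-A}=k-1+O(k^2/r)$. Taking $r$ to be a large multiple of $k^2/\epsilon$ gives $\mathrm{exc}(Z)\le(k-1)/2+\epsilon/2$. ■

### 3.3 Proof of Theorem 5

Assume $\epsilon\le1$. Put $b=\lceil\ln n\rceil$, $c=\lceil72k^2/\epsilon\rceil$ and $r=cb$, and work in the eigenbasis of $U$.

*Enumerating $k$ means.* Let $\hat a_j$ be the anchor $a_j$ with all but its first $k-1$ coordinates set to zero, and put $y_j=\bar\mu_j'-\hat a_j$. By Lemma 10(c), the first $k-1$ coordinates of $y_j$ have $\ell^1$ norm at most $\sqrt{k\Delta/w_j}$. For any sign vector $\theta$ on the remaining coordinates of $U$, Lemma 10(a) gives

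$$w_j(\theta\cdot\bar\mu_j')^2\le\mathbb E(\theta\cdot X)^2=\lambda_k+\dots+\lambda_r\le\Delta .$$

Therefore $w_j\|y_j\|_1^2\le4k\Delta$.

If $\|y_j\|_1^2\le\Delta/r$, round $y_j$ to zero. Otherwise, guess a step $h\in(\|y_j\|_1/2r,\ \|y_j\|_1/r]$ from a polynomial-size geometric grid, and round each coordinate toward zero to a multiple of $h$. The result is $h$ times an integer vector of $\ell^1$ norm at most $2r$. There are at most $2^r\binom{3r}r\le16^r=\mathrm{poly}(n)$ such vectors.

So we can list polynomially many tuples $(z_1,\dots,z_k)$, one of which has $\sum_jw_j\|z_j-\bar\mu_j'\|^2\le4k^2\Delta/r$. For that tuple, Lemma 10(b) gives

$$\mathrm{exc}(z_J)\le3k^2\Delta/r .$$

*Memorizing points.* Split the data into $b$ blocks of size at most $\lceil n/b\rceil$. For each listed tuple and each block, let $\mathcal C$ consist of the tuple and the points of the block.

If $3k^2\Delta/r\le\epsilon/2$, we are done. Otherwise $\Delta/b\ge12$. Since $\mathbb E\|X-z_J\|^2\ge\Delta$, some block accounts for at least $\Delta/b$ of this expectation. Set $Z=X$ on that block and $Z=z_J$ elsewhere.

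Then $Z$ is a function of $(J,W)$, where $W$ is the index of the point if it lies in the block and $0$ otherwise. We have $\mathrm{Ent}(W)\le\ln2+(1/b+1/n)\ln n\le3$. Hence

$$\mathrm{exc}(Z)\le\frac{3k^2\Delta}r+3-\frac\Delta{2b}\le3-\frac\Delta{4b}\le0.$$

■
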